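# The nucleolus of cost-based path coalitional games and their duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Sørensen proved that a least core payoff of the cost-based generalization of a simple game can be computed in polynomial time whenever a minimum weight winning coalition can. We strengthen the conclusion to the *nucleolus* for two classes of simple games: lattice games, which abstract $s$-$t$ cuts, and switching games, which abstract $s$-$t$ paths. Besides the minimum weight algorithm, we need access to meets and joins in the first class, and to the order of the returned coalition in the second. The two classes cover edge and vertex path coalitional games and both their duals, on directed and undirected graphs. For the cost-based duals, where to our knowledge the complexity of the nucleolus was open, we also give a combinatorial strongly polynomial algorithm. It extends to players who own disjoint connected sets of edges of an undirected graph.

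## 1 Introduction

In a *path coalitional game* the players are the edges (EPCG) or the vertices (VPCG) of a graph, and a coalition wins if it connects a source $s$ to a sink $t$. In the dual games $\mathrm{EPCG}^D$ and $\mathrm{VPCG}^D$, it wins if it separates $s$ from $t$. The *cost-based generalization* of such a game pays a winning coalition a reward, less the cost of the cheapest way in which it can do the job.

The main theorem of Aziz and Sørensen [1] turns any polynomial-time algorithm for minimum weight winning coalitions into one for a least core payoff of the cost-based game. They apply it to all four games above. However, the least core can leave the division undecided. If the graph consists of two parallel edges, then every non-negative division of the profit is in the least core of the dual game. The nucleolus selects a single payoff, but it depends on all the excesses and not only on the smallest one. It was computed in [1] for EPCGs without costs on undirected series-parallel graphs. That paper asks about the nucleolus of the remaining games, about combinatorial algorithms, and about players who own several edges.

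**Contribution:**

- We compute the nucleolus of every cost-based generalization of a *lattice game* or a *switching game* in polynomial time (Theorem 1). We assume a minimum weight algorithm as in [1], together with meets and joins for lattice games and the order of the returned coalition for switching games. No graph has to be given, and the lattice need not be distributive.
- As a consequence, the nucleolus of all four cost-based games of [1] can be computed in polynomial time on any directed or undirected graph (Theorem 2). This was known for the two path games. The two duals are the new cases.
- For the duals we give a combinatorial strongly polynomial algorithm, whether or not the core is empty (Theorem 3). It also handles players who own disjoint connected sets of edges of an undirected graph (Corollary 1).

Unlike the least core theorem of [1], Theorem 1 needs a structural assumption. We make no claim about the nucleolus for arbitrary simple games.

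## 2 Related work

Cost-based path games go back to Fragnelli et al. [7], and games in which a coalition blocks all paths to Bachrach and Porat [2]. After [1], Fang et al. [6] computed the nucleolus of path games without costs on all graphs. Baïou and Barahona [3] gave a combinatorial polynomial-time algorithm for path games with costs. Theirs is the closest earlier result, and it does not cover the duals. Their *network disconnection game* [4] is a different game, in which a coalition is worth the number of disjoint cuts that it contains.

Our general algorithm follows the scheme of Maschler, Peleg and Shapley [17]. Its reduction to minimizing the excess outside a linear subspace is known from Pashkovich [20], Könemann and Toth [15], and Lu, Xiao and Fang [16]. Ebert and Ellerbrock [5] study this problem in the form of a single constraint $a(S)\neq0$. We deal with redundant players of a coalition as is done for flow games in [16]. What we add is a solution of the constrained problem, at least core payoffs, by calls to the unconstrained algorithm.

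The lattice axioms are due to Hoffman and Schwartz [13], and the switching axiom to Hoffman [12]. Lemma 4 adapts the arguments of Goemans and Ramakrishnan [10] and of Nägele, Sudakov and Zenklusen [19] for constrained submodular minimization. The reordering step in Lemma 3 is taken from Kappmeier, Matuschke and Peis [14]. Our combinatorial algorithm starts from Fulkerson's capacity expansion problem [9]. It then uses Frank's algorithm for submodular flows [8] and Megiddo's parametric search [18].

## 3 Preliminaries

We write $x(S)=\sum_{i\in S}x_i$, and $\chi(S)$ for the incidence vector of $S$. Numerical data are rational and encoded in binary.

### 3.1 Games

We describe a simple game $G$ on $N=\{1,\dots,n\}$ by a non-empty family $\mathcal F$ of non-empty coalitions, called *members*. A coalition is *winning* if and only if it contains a member. The family is not listed explicitly, and members need not be minimal.

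**Definition 1 (Cost-based generalization).** Let $c\ge0$ be a cost vector. For a winning coalition $S$, let $\kappa(S)$ be the least cost of a member contained in $S$. Given a reward $r\ge\kappa(N)$, the game C-$G$ has $v^c(S)=r-\kappa(S)$ for winning $S$, and $v^c(S)=0$ otherwise.

It is common to replace negative values by zero, as in [3], and we allow either convention. Under both, $v^c(S)\ge r-\kappa(S)$ for winning $S$. Call a winning coalition *active* if equality holds. If $S$ is not an active coalition, then $v^c(S)=0$ and $v^c(\{i\})=0$ for all $i\in S$.

**Definition 2 (Path coalitional games and their duals).** The players of an EPCG are the edges of a graph. Those of a VPCG are its vertices other than $s$ and $t$. A coalition wins if it contains all the players on some $s$-$t$ path. In $\mathrm{EPCG}^D$ and $\mathrm{VPCG}^D$, it wins if it meets every $s$-$t$ path. We assume that an $s$-$t$ path exists and that every such path contains a player.

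**Definition 3 (Lattice game).** $G$ is a *lattice game* if $\mathcal F=\{F_\alpha:\alpha\in L\}$ for a finite lattice $L$ such that

- (L1) $F_\alpha\cap F_\gamma\subseteq F_\beta$ whenever $\alpha\le\beta\le\gamma$;
- (L2) $F_{\alpha\wedge\beta}\cup F_{\alpha\vee\beta}\subseteq F_\alpha\cup F_\beta$ for all $\alpha,\beta$.

Together these axioms give
$$\chi(F_{\alpha\wedge\beta})+\chi(F_{\alpha\vee\beta})\le\chi(F_\alpha)+\chi(F_\beta).\tag{1}$$

**Definition 4 (Switching game).** $G$ is a *switching game* if each member has a linear order of its own, and for any two members $P,Q$ containing a player $h$, some member is contained in $P^{\le h}\cup Q^{>h}$. Here $P^{\le h}$ is the part of $P$ up to and including $h$, and $Q^{>h}$ is the part of $Q$ after $h$.

**Definition 5 (Minimum weight algorithm).** A *minimum weight algorithm* takes weights $w\ge0$ and returns, in polynomial time, a member $F$ minimizing $w(F)$. For a switching game it also returns the order of $F$. For a lattice game it also returns an $\alpha$ with $F=F_\alpha$. In that case lattice elements must have encodings of polynomial length, from which meets, joins and the sets $F_\alpha$ are computable in polynomial time.

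For disjoint sets $I,J\subseteq N$, the *query* $(I,J)$ returns a member $F$ that avoids $J$ and minimizes $w(F\cup I)$, or reports that no member avoids $J$. It takes one call of the algorithm, with weight $0$ on $I$ and weight $w(N)+1$ on $J$.

### 3.2 Cooperative solutions

The *excess* of $S$ at a payoff $x$ is $e(x,S)=x(S)-v^c(S)$. Fix lower bounds $l\ge0$ with $l(N)\le v^c(N)$, and let
$$X_0=\{x: x\ge l,\ x(N)=v^c(N)\}.$$

**Definition 6 (Least core and nucleolus).** The *least core* $X_1$ consists of the payoffs in $X_0$ that maximize the smallest excess over all $S\subseteq N$. The *nucleolus* $\nu$ is the payoff in $X_0$ whose vector of excesses, sorted in non-decreasing order, is lexicographically largest.

The nucleolus exists and is unique [21], and $\nu\in X_1$. Our results hold for every $l$ given as input. For a non-negative game that has an imputation, $l_i=v^c(\{i\})$ gives the usual nucleolus. The choice $l=0$ is always available and gives the least core computed in [1].

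A coalition $S$ is *fixed* on a set $Y$ of payoffs if $x(S)$ is constant on $Y$.

**Lemma 1.** *Let $\nu\in Y$ and $y\in Y\cap X_0$. If $e(y,S)\ge\varepsilon$ for all coalitions $S$ that are not fixed on $Y$, then $e(\nu,S)\ge\varepsilon$ for all such $S$.*

*Proof.* Every excess of $y$ below $\varepsilon$ belongs to a fixed coalition, so it is also an excess of $\nu$. Any further excess below $\varepsilon$ would make the sorted vector of $\nu$ lexicographically smaller than that of $y$. ∎

## 4 Nucleolus of path coalitional game variants

For $x\in X_0$, let $\mu(x)$ be the minimum weight of a member under the weights $c+x$. A member $F$ has excess at most $(c+x)(F)-r$. Active coalitions have excess at least $\mu(x)-r$, and all others have non-negative excess. Since $\mu(x)\le\kappa(N)+x(N)=r$, we obtain the identity on which [1] rests:
$$\min_S e(x,S)=\mu(x)-r.\tag{2}$$
Thus $X_1$ is the set of maximizers of $\mu$ on $X_0$. We begin with a property of the players whose payoff it leaves open.

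**Proposition 1.** *If $\{i\}$ is not fixed on $X_1$, then for every $x\in X_1$ player $i$ belongs to a member of minimum weight under $c+x$.*

*Proof.* Choose $y\in X_1$ with $y_i>l_i$, and let $z=(x+y)/2\in X_1$. Suppose that no member of minimum weight at $z$ contains $i$. Moving a small amount from $i$ evenly to the other players then increases $\mu$, which is impossible. Finally, a member of minimum weight at $z$ has minimum weight at both $x$ and $y$, because $\mu(x)=\mu(y)=\mu(z)$. ∎

This leads to the following problem.

> **Covered non-zero problem.** We are given weights $w\ge0$ and a vector $a\in\mathbb Q^N$ with support $H$. Every player in $H$ belongs to a member of minimum weight. Find a winning coalition $S$ with $a(S)\neq0$ that minimizes $w(S)$, if there is one.

We will build a list of winning coalitions and return its lightest entry with $a(S)\ne0$. We first set up the part of the argument that is common to both classes of games.

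Scale $w$ to be integral. Let $m$ be the minimum weight of a member, and call members of weight $m$ *tight*. We may assume that the problem is feasible. Let $\theta\ge m$ be its optimal value, and call its optimal coalitions *solutions*. The *trace* of a coalition $S$ is $S\cap H$. It determines $a(S)$.

For each $i\in H$ that is avoided by some member, let $F^i$ be the answer to the query $(\emptyset,\{i\})$. Put $F^i$ and $F^i\cup\{i\}$ on the list. At least one of the two has non-zero $a$-value. So the list already contains a solution unless
$$w(F)+w_i>\theta\quad\text{for every member }F\text{ and every }i\in H\setminus F.\tag{3}$$
We assume (3) in the analysis. The algorithm does not know whether (3) holds, so it always attempts the steps below and abandons any that turns out to be undefined. From (3) we get:
$$\text{if a member }F\text{ lies in a coalition }T\text{ with }w(T)\le\theta,\text{ then }F\cap H=T\cap H.\tag{4}$$

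In particular, some member is a solution. Moreover, for $h\in H$ the query $(\{h\},\emptyset)$ returns a member $P_h$ with $w(P_h\cup\{h\})=m$. By (4), $P_h$ is a tight member containing $h$.

We put the $P_h$, and the tight members constructed from them below, on the list. A tight member with non-zero $a$-value is a solution, so we may assume that all of these have $a$-value zero.

**Lemma 2.** *Assume (3). Let $Z,P,F_1,F_2$ be members such that $w(Z)\le\theta$, $P$ is tight, and*
$$\chi(F_1)+\chi(F_2)\le\chi(Z)+\chi(P).$$
*Then $w(F_1),w(F_2)\le w(Z)$, and the displayed inequality is an equality on $H$. If $Z$ is a solution and $a(P)=0$, then $F_1$ or $F_2$ is a solution.*

*Proof.* The first claim follows from $w(F_1),w(F_2)\ge m=w(P)$. Suppose that the inequality is strict at $i\in H$. Then $i$ is missing from one of the two members, say $F_1$, and
$$w(F_1)+w_i\le w(Z)+m-w(F_2)\le\theta,$$
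contrary to (3). Hence $a(F_1)+a(F_2)=a(Z)+a(P)$, which gives the last claim. ∎

**Lemma 3.** *For a switching game, the covered non-zero problem can be solved in polynomial time with $O(n^2)$ calls of a minimum weight algorithm.*

*Proof.* For $h\in H$ let
$$A_h=P_h^{\le h}\cap H,\qquad B_h=\{h\}\cup(P_h^{>h}\cap H),$$
and let $A_0=B_0=\emptyset$. For each set $T=A_g\cup B_h$ with $g,h\in H\cup\{0\}$, ask the query $(T,H\setminus T)$. If it returns $F$, put $F\cup T$ on the list. This is a lightest winning coalition with trace $T$. It therefore suffices to show that some solution has a trace of this form.

Consider pairs $(Z,g)$ such that $Z$ is both a member and a solution, and $A_g$ is an initial segment of $Z\cap H$ in the order of $Z$. Such pairs exist with $g=0$. Choose one for which $(Z\cap H)\setminus A_g$ is smallest. If this set is empty, we are done. Otherwise let $h$ be its first element.

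By the switching axiom there are members
$$F_1\subseteq Z^{\le h}\cup P_h^{>h},\qquad F_2\subseteq P_h^{\le h}\cup Z^{>h}.$$
Choose $F_2$ with as few elements outside $P_h^{\le h}$ as possible. Then the elements of $F_2\cap P_h^{\le h}$ come first in $F_2$. Indeed, suppose that $j\in F_2\setminus P_h^{\le h}$ precedes $i\in F_2\cap P_h^{\le h}$. Switching at $i$ gives a member inside $P_h^{\le i}\cup F_2^{>i}$. This member omits $j$ and contradicts the choice of $F_2$.

By Lemma 2, the inequalities
$$\chi(F_1)\le\chi(Z^{\le h})+\chi(P_h^{>h}),\qquad \chi(F_2)\le\chi(P_h^{\le h})+\chi(Z^{>h})$$
are both equalities on $H$. So the trace of $F_2$ consists of the initial segment $A_h$, followed by the elements of $Z^{>h}\cap H$. By the choice of $(Z,g)$, the member $F_2$ is not a solution. Hence $F_1$ is a solution by Lemma 2, and its trace is $A_g\cup B_h$. ∎

For lattice games we need a lemma on set families.

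**Lemma 4.** *Let $\mathcal C\subseteq2^H$ and $Z\subseteq H$. Suppose that $X\cap X'\in\mathcal C$ or $X\cup X'\in\mathcal C$ whenever $X\in\mathcal C$ and $X'\in\mathcal C\cup\{Z\}$. Suppose also that a function $g(X)=g_0+\sum_{h\in X}g_h$ vanishes on $\mathcal C$ but not at $Z$. Then there is a set $R\subseteq H$ with $|R|\le2$ such that $X\cap R\ne Z\cap R$ for all $X\in\mathcal C$.*

*Proof.* Let $X_1,\dots,X_q$ be the maximal sets among those of $\mathcal C$ that lie in $Z$. If $X\in\mathcal C$ and $X\subseteq Z$, then $X\cap X_j\in\mathcal C$, because either $X\subseteq X_j$ or $X\cup X_j\notin\mathcal C$. So every intersection of one or more of the $X_j$ is in $\mathcal C$.

If $q\ge1$, inclusion-exclusion gives $g(X_1\cup\dots\cup X_q)=0$. This union therefore misses some $h\in Z$, and we set $R_1=\{h\}$. If $q=0$, we set $R_1=\emptyset$. In both cases no $X\in\mathcal C$ satisfies $R_1\subseteq X\subseteq Z$.

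The same argument for complements gives a set $R_2\subseteq H\setminus Z$ with $|R_2|\le1$ such that no $X\in\mathcal C$ satisfies $Z\subseteq X\subseteq H\setminus R_2$. If some $X\in\mathcal C$ agreed with $Z$ on $R=R_1\cup R_2$, then neither $X\cap Z$ nor $X\cup Z$ would be in $\mathcal C$. ∎

**Lemma 5.** *For a lattice game, the covered non-zero problem can be solved in polynomial time with $O(n^4)$ calls of a minimum weight algorithm.*

*Proof.* We locate a solution in an interval of the lattice, show that two players single it out there, and then search that interval.

*Step 1: a chain of tight members.* We build a chain $\alpha_1\le\dots\le\alpha_k$, with $k=|H|$, whose members are tight and together contain $H$. Insert the lattice elements of the $P_h$ one at a time. To insert $\beta$, go through the current chain from the bottom, replacing $(\alpha_j,\beta)$ by $(\alpha_j\wedge\beta,\alpha_j\vee\beta)$, and then append $\beta$. The result is a chain. By (1) and Lemma 2, each replacement preserves tightness and the union of the traces.

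Let $\alpha_0$ and $\alpha_{k+1}$ be the least and greatest elements of $L$. We do not need to compute them. Suppose that $F_\zeta$ is a solution and $\zeta\ge\alpha_j$ for some $j<k$. By (1) and Lemma 2, one of
$$\zeta\wedge\alpha_{j+1}\in[\alpha_j,\alpha_{j+1}],\qquad \zeta\vee\alpha_{j+1}\ge\alpha_{j+1}$$
gives a solution too. Starting from $j=0$, we conclude that some interval $\Lambda=[\alpha_j,\alpha_{j+1}]$ with $0\le j\le k$ contains the lattice element of a solution. Fix this $j$.

*Step 2: two players suffice.* Let $w'_i=w_i+2^{-i}$ for $i\in H$, and $w'_i=w_i$ otherwise. The integer part of $w'(S)$ is $w(S)$, and its fractional part determines the trace of $S$. Among the solutions $F_\zeta$ with $\zeta\in\Lambda$, choose one minimizing $w'$, and let $\theta'=w'(F_\zeta)$. Then $w'(S)\le\theta'$ implies $w(S)\le\theta$. Consequently, every $\gamma\in\Lambda$ with $w'(F_\gamma)<\theta'$ has $a(F_\gamma)=0$.

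Let $H^-$ consist of the players of $H$ that lie in some $F_{\alpha_p}$ with $1\le p\le j$. Every other player of $H$ lies in some $F_{\alpha_p}$ with $p\ge j+1$. Define
$$D(S)=(S\cap H)\mathbin\triangle H^-.$$
By (L1), as $\gamma$ increases in $\Lambda$, players of $H^-$ can only leave $F_\gamma$ and players of $H\setminus H^-$ can only enter it. So $D(F_\gamma)$ is non-decreasing on $\Lambda$. Also $a(S)=g(D(S))$, where
$$g(X)=a(H^-)+a(X\setminus H^-)-a(X\cap H^-).$$

We apply Lemma 4 to this function, with
$$Z=D(F_\zeta),\qquad \mathcal C=\{D(F_\gamma):\gamma\in\Lambda,\ w'(F_\gamma)<\theta'\}.$$
Only its first hypothesis remains to be checked. Let $\beta,\gamma\in\Lambda$ satisfy $w'(F_\beta)<\theta'$ and $w'(F_\gamma)\le\theta'$. Set
$$T_1=F_{\beta\wedge\gamma}\cup(F_\beta\cap F_\gamma),\qquad T_2=F_{\beta\vee\gamma}\cup(F_\beta\cap F_\gamma).$$
Then $D(T_1)=D(F_\beta)\cap D(F_\gamma)$ and $D(T_2)=D(F_\beta)\cup D(F_\gamma)$. For a player in both of $F_\beta,F_\gamma$ this holds by construction. For a player in neither it follows from (L2), and for a player in exactly one it follows from monotonicity.

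By (1), $\chi(T_1)+\chi(T_2)\le\chi(F_\beta)+\chi(F_\gamma)$. So one of $T_1,T_2$ has $w'$-weight below $\theta'$. By (4), the corresponding member $F_{\beta\wedge\gamma}$ or $F_{\beta\vee\gamma}$ has the same trace. Hence $D(T_1)$ or $D(T_2)$ belongs to $\mathcal C$, as required.

Lemma 4 now gives a set $R\subseteq H$ with $|R|\le2$ such that
$$\gamma\in\Lambda\ \text{ and }\ F_\gamma\cap R=F_\zeta\cap R\quad\Longrightarrow\quad w'(F_\gamma)\ge\theta'.\tag{5}$$

*Step 3: searching the interval.* The algorithm tries all $O(n^3)$ possibilities for $j$, $R$ and $I=F_\zeta\cap R$. For each, it sets $J=R\setminus I$ and repeats the following.

1. Ask the query $(I,J)$ with weights $w'$. Let $F_\gamma$ be the answer.
2. If $j\ge1$ and $F_{\gamma\wedge\alpha_j}\setminus F_{\alpha_j}$ contains a player, add that player to $J$ and return to 1.
3. If $j<k$ and $F_{\gamma\vee\alpha_{j+1}}\setminus F_{\alpha_{j+1}}$ contains a player, add that player to $J$ and return to 1.
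4. Put $T=F_\gamma\cup I$ on the list and stop.

By (L2), an added player lies in $F_\gamma$ and so is new to $J$. Each run therefore makes at most $n+1$ queries.

Consider the run with the correct choices. By (L1), no added player lies in $F_\zeta$. So every query succeeds, and at the end $w'(T)\le\theta'$ and $T\cap R=F_\zeta\cap R$. For the final $\gamma$, let
$$\gamma_1=\gamma\vee\alpha_j,\qquad \gamma_2=\gamma_1\wedge\alpha_{j+1}\in\Lambda,\qquad N_0=\{i\notin H:w_i=0\}.$$

We claim that $F_{\gamma_1}\subseteq F_\gamma\cup N_0$. This is trivial if $j=0$. Otherwise $F_{\gamma\wedge\alpha_j}\subseteq F_{\alpha_j}$, because the run has stopped. The difference of these two members has $w$-weight zero since $F_{\alpha_j}$ is tight, and it misses $H$ by (4). The claim now follows from (1).

Since $\gamma_1\vee\alpha_{j+1}=\gamma\vee\alpha_{j+1}$, the symmetric argument gives $F_{\gamma_2}\subseteq F_{\gamma_1}\cup N_0$. Thus $F_{\gamma_2}\subseteq T\cup N_0$, and by (4) the member $F_{\gamma_2}$ has the same trace as $T$. Now (5) yields
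$$\theta'\le w'(F_{\gamma_2})\le w'(T)\le\theta'.$$
So $T$ has the same $w$-weight and the same trace as $F_\zeta$, and it is a solution. ∎

We can now prove the general result.

**Theorem 1.** *Let $G$ be a lattice game or a switching game that has a minimum weight algorithm in the sense of Definition 5. Then the nucleolus of every cost-based generalization of $G$ can be computed, and hence verified, in polynomial time.*

*Proof.* We first maximize $\mu$ over $X_0$ to obtain $X_1$. While $X_k$ is not a single point, let $\mathcal S_k$ be the family of coalitions that are not fixed on $X_k$, and solve
$$\max\{\varepsilon:\ x\in X_k,\ \ e(x,S)\ge\varepsilon\text{ for all }S\in\mathcal S_k\}.\tag{6}$$
Let $X_{k+1}$ be the set of optimal $x$. By Lemma 1, every $X_k$ contains $\nu$. Some $S\in\mathcal S_k$ has a tight constraint throughout $X_{k+1}$, since otherwise an average of optimal points would do better. The dimension therefore drops in each round, and we reach $\{\nu\}$ within $n$ rounds.

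To bound the numbers involved, treat the objective values of all rounds so far as variables of one joint system. Its coefficients are in $\{0,\pm1\}$, and its right-hand sides have polynomial length. The successive optima form a lexicographic maximum, which is attained at a vertex, so they have polynomial length too. For a polyhedron described by inequalities of polynomial length, a polynomial-time separation algorithm suffices to optimize and to find the affine hull in polynomial time [11].

It remains to separate. The minimum weight algorithm does this for the first program and for $X_1$. For the later programs it is enough to find, given $x\in X_1$, a coalition of minimum excess in $\mathcal S_k$. Take a basis of the linear space parallel to the affine hull of $X_k$. Then $S\in\mathcal S_k$ if and only if $a(S)\ne0$ for some basis vector $a$.

Fix such an $a$ and put $w=c+x$. By Proposition 1, $(w,a)$ is an instance of the covered non-zero problem. Solve it by Lemma 3 or Lemma 5. Our candidates are its solution $Z$, if there is one, and the coalitions $F^i$, $F^i\cup\{i\}$ and $\{i\}$ for $i\in H$, where defined. Let $a(S)\neq0$. We show that some candidate with non-zero $a$-value has excess at most $e(x,S)$.

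- Suppose that $S$ is not active. Then any $i\in S\cap H$ has $e(x,\{i\})=x_i\le x(S)=e(x,S)$.
- Suppose that $S$ is active, and that a cheapest member $F\subseteq S$ has $a(F)\ne0$. Then
$$e(x,Z)\le w(Z)-r\le w(F)-r\le e(x,S).$$
- Suppose that $S$ is active and $a(F)=0$. Choose $i\in(S\setminus F)\cap H$. Both $F^i$ and $F^i\cup\{i\}$ have excess at most $w(F)+x_i-r\le e(x,S)$, and at least one has non-zero $a$-value.

Comparing the candidates over all basis vectors gives the required coalition. Their values $v^c$ can be computed with one query each. ∎

We now turn to the games on graphs.

**Theorem 2.** *The nucleolus of C-EPCG, C-VPCG, C-$\mathrm{EPCG}^D$ and C-$\mathrm{VPCG}^D$ can be computed in polynomial time, for both directed and undirected graphs.*

*Proof.* We check the hypothesis of Theorem 1 in each case.

*EPCG and VPCG.* The members are the player sets of simple $s$-$t$ paths, ordered from $s$ to $t$. If two paths $P,Q$ share a player $h$, then $P^{\le h}\cup Q^{>h}$ supports an $s$-$t$ walk and so contains a member. These are switching games, and a shortest path algorithm is a minimum weight algorithm.

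*$\mathrm{EPCG}^D$.* Let $L$ consist of the vertex sets $U$ with $s\in U$ and $t\notin U$, ordered by inclusion. Let $F_U$ be the set of edges leaving $U$. An edge that leaves both $U_1$ and $U_3\supseteq U_1$ leaves every set between them, which is (L1). An edge that leaves $U\cap U'$ or $U\cup U'$ leaves $U$ or $U'$, which is (L2). A minimum cut algorithm is a minimum weight algorithm.

*$\mathrm{VPCG}^D$.* Replace undirected edges by pairs of opposite arcs. Split each player $u$ into an arc $(u^-,u^+)$, where $u^-$ receives the incoming arcs and $u^+$ the outgoing ones. Use the previous construction on the sublattice of sets $U$ that are left only by these new arcs. ∎

## 5 A closer look at dual path coalitional games

Theorem 1 relies on the ellipsoid method. For the dual games we now give an algorithm based on flows, in a slightly more general model.

**Definition 7 (Network cut game).** Let $(V,E)$ be a digraph with terminals $s,t$ and costs $c_e\in\mathbb Q_+\cup\{\infty\}$. The players form a set $N\subseteq E$ of arcs of finite cost. Write $\delta^+U$ and $\delta^-U$ for the arcs leaving and entering $U\subseteq V$. A *cut* is a set $U$ with $s\in U$, $t\notin U$ and $c(\delta^+U)<\infty$. We assume that a cut exists and that every cut is left by a player. A coalition $S$ wins if $N\cap\delta^+U\subseteq S$ for some cut $U$, and $\kappa(S)$ is the least value of $c(\delta^+U)$ over these cuts. The values $v^c$ are defined from $\kappa$ and $r$ as in Section 3.1.

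Extend payoffs and $l$ by zero outside $N$. Identity (2) holds by the same proof, with $\mu(x)=\min_U(c+x)(\delta^+U)$. We assume that $B=v^c(N)-l(N)$ is positive, since otherwise $\nu=l$.

**Lemma 6.** *With at most $|V|$ maximum flow computations we can find a payoff $y\in X_1$ and cuts $W_1\subseteq\dots\subseteq W_k$ with the following properties, where $m=\mu(y)$ and $\Phi_0$ is the set of players that leave some $W_j$.*

1. *Each player in $\Phi_0$ leaves exactly one $W_j$ and enters none.*
2. *Every $x\in X_1$ equals $l$ outside $\Phi_0$ and satisfies $(c+x)(\delta^+W_j)=m$ for all $j$.*

*Proof.* This is Fulkerson's problem [9]. Give each arc a copy with capacity $c_e+l_e$ and price $0$. Give each player a second copy with infinite capacity and price $1$. Run the primal-dual minimum cost flow method until the total price reaches $B$, truncating the last phase.

Each phase is one maximum flow computation and increases the residual $s$-$t$ distance, which is an integer between $0$ and $|V|-1$. Only a finite amount of flow has price $0$, because a cut exists. The price $B$ is reached because every cut is left by a player, so that some $s$-$t$ path has infinite capacity.

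The method ends with a flow, of value $m$ say, and integer potentials $\pi$ with $\pi(s)=0$ and $\pi(t)=k\ge1$. Along a copy with positive flow, $\pi$ rises by at least the price. Along an unsaturated copy, it rises by at most the price. Let $y_i$ be $l_i$ plus the flow on the second copy of $i$, so that $y\in X_0$. Let $W_j=\{u:\pi(u)<j\}$ for $1\le j\le k$.

The potential rises by at most $1$ along a player, which gives property 1. Arcs entering $W_j$ carry no flow, and arcs leaving it have their first copy saturated. So $W_j$ is a cut and $(c+y)(\delta^+W_j)=m=\mu(y)$.

The potential never falls along a copy with positive flow. In a flow decomposition, a used second copy therefore lies on an $s$-$t$ path and not on a cycle. Hence its arc leaves some $W_j$, and $y=l$ outside $\Phi_0$. For $x\in X_0$ it follows that
$$\sum_{j=1}^k(c+x)(\delta^+W_j)=km+(x-y)(\Phi_0)=km-(x-l)(N\setminus\Phi_0).$$
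Thus $\mu(x)\le m$, and equality forces the conditions in property 2. ∎

Define the *slack* of a cut as $\sigma(U,x)=(c+x)(\delta^+U)-m$, and the slack of a coalition as $e(x,S)+r-m$. All slacks are non-negative on $X_1$. For a vector $d$ on the arcs, let $\partial d(U)=d(\delta^+U)-d(\delta^-U)$. This function is additive in $U$.

The algorithm maintains a payoff $y\in X_0$, a set $\Phi\subseteq\Phi_0$ of *free* players, a partition $\Pi$ of $V$ into *classes*, and a level $\lambda\ge0$. Initially $y$ is as in Lemma 6, $\Phi=\Phi_0$ and $\lambda=0$. The initial classes are the non-empty sets among $W_1,\ W_2\setminus W_1,\ \dots,\ V\setminus W_k$. Later, $\Phi$ only shrinks and $\Pi$ is only refined. Let
$$Y=\{y+d:\ d\text{ is supported on }\Phi,\ \ \partial d(K)=0\text{ for all }K\in\Pi\}.$$
Every $x\in Y$ has $x(N)=v^c(N)$, because $d(N)=\sum_j\partial d(W_j)=0$.

A cut is *forward* if no free player enters it. Forward cuts are closed under union and intersection, and for $y+d\in Y$ they satisfy
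$$\sigma(U,y+d)=\sigma(U,y)+\partial d(U).\tag{7}$$
A cut *splits* a class if it contains some but not all of its vertices. A forward cut that splits no class is *settled*. The slack of a settled cut is constant on $Y$, and all the $W_j$ are settled.

For $i\in\Phi$, let $\eta_i$ be the minimum of $r-m-v^c(\{i\})$ and of the slacks of the settled cuts that $i$ does not leave. This takes one minimum cut computation: contract the classes, add reverse arcs of infinite capacity for the free players, and give $i$ infinite capacity.

For a number $\tau$, let $\Sigma(\tau)$ be the following system in $x\in Y$:

- (A) $x_i\ge l_i$ for all $i\in\Phi$;
- (B) $x_i+\eta_i\ge\tau$ for all $i\in\Phi$;
- (C) $\sigma(U,x)\ge\tau$ for all forward cuts $U$ that split exactly one class.

Its solutions lie in $X_0$. We keep three invariants:

- (I1) $\nu\in Y$;
- (I2) $y$ solves $\Sigma(\lambda)$;
- (I3) any two classes are separated by a settled cut of slack at most $\lambda$.

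They hold initially by Lemma 6 and the non-negativity of slacks on $X_1$.

**Lemma 7.** *Assume the invariants, and let $x$ solve $\Sigma(\tau)$ with $\tau\ge\lambda$. Then every cut that is not settled, and every coalition that is not fixed on $Y$, has slack at least $\tau$ at $x$.*

*Proof.* All slacks below are taken at $x$. Settled cuts have non-negative slack by (I1).

First let $U$ be a forward cut that is not settled. We use induction on the number of classes that it splits. If there is one, (C) applies. Otherwise take two of them, and a settled cut $W$ that separates them as in (I3). The forward cuts $U\cap W$ and $U\cup W$ each split at least one class, and fewer classes than $U$ does. By submodularity,
$$\sigma(U)\ge\sigma(U\cap W)+\sigma(U\cup W)-\sigma(W)\ge2\tau-\lambda\ge\tau.$$

For the other cuts we use induction on the number of free players entering them. Let $i\in\Phi$ enter $U$, and let $W$ be the cut $W_j$ that $i$ leaves. The arc $i$ goes from $W\setminus U$ to $U\setminus W$, and $\sigma(W)=0$. Therefore
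$$\sigma(U)\ge\sigma(U\cap W)+\sigma(U\cup W)+x_i.$$
A free player entering $U\cap W$ or $U\cup W$ enters $U$ and differs from $i$. So each of these two cuts is settled or has slack at least $\tau$. In particular $\sigma(U\cup W)\ge0$. If $U\cap W$ is not settled, we are done. Otherwise $\sigma(U\cap W)\ge\eta_i$, and (B) gives $\sigma(U)\ge\tau$.

Finally let $S$ be a coalition that is not fixed on $Y$. It contains a free player $i$. If $S$ is not active, its slack is at least $x_i+r-m\ge x_i+\eta_i\ge\tau$. If $S$ is active and $U$ attains $\kappa(S)$, its slack is
$$\sigma(U)+x(S\setminus\delta^+U).$$
This is at least $\tau$ if $U$ is not settled. If $U$ is settled, then $N\cap\delta^+U$ is fixed, so we can choose the free player $i$ in $S\setminus\delta^+U$. The slack is then at least $\eta_i+x_i\ge\tau$. ∎

Because each constraint in (C) involves a single class, $\Sigma(\tau)$ is a submodular flow problem. We recall the result that we need.

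Two subsets of $V$ *cross* if they intersect, neither contains the other, and their union is not $V$. Let $\mathcal Z$ be a family closed under the union and intersection of crossing pairs, and let $b$ be submodular on such pairs. Consider the system
$$-\partial d(Z)\le b(Z)\qquad(Z\in\mathcal Z)$$
together with lower bounds on $d$. Suppose that a subroutine minimizes $b(Z)-p(Z)$ over the $Z\in\mathcal Z$ with $u\in Z$ and $u'\notin Z$, for given $p\in\mathbb Q^V$ and $u,u'\in V$. Frank's algorithm [8] decides the system with a number of additions, subtractions, comparisons and subroutine calls that is polynomial in the size of the digraph. It returns either a solution or a violation of his feasibility criterion. A violation consists of polynomially many inequalities of the system, repetitions allowed, whose sum reads $0\le\beta$ with $\beta<0$.

**Lemma 8.** *Assume the invariants and $\Phi\ne\emptyset$. In strongly polynomial time we can find the largest $\tau^*$ for which $\Sigma(\tau^*)$ is solvable, a solution of $\Sigma(\tau^*)$, and a constraint of type (B) or (C) that is tight in all its solutions.*

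*Proof.* The maximum exists by (I2), (B) and the boundedness of $X_0$. Write $x=y+d$. Constraints (A) and (B) are lower bounds on $d$ in the digraph $(V,\Phi)$.

For a class $K$ and $\emptyset\ne X\subsetneq K$, let $b_K(X)$ be the least slack at $y$ of a forward cut $U$ that has $U\cap K=X$ and splits no other class. We omit the sets $X$ for which there is no such cut. By (7), the constraints (C) are equivalent to
$$-\partial d(X)\le b_K(X)-\tau.$$
Taking unions and intersections of the minimizing cuts shows that $b_K$ is submodular on pairs with $X\cap X'\ne\emptyset$ and $X\cup X'\ne K$.

Choose a root in each class. For $X\subseteq K$, let $\hat X=X\cup(V\setminus K)$ if $X$ contains the root of $K$, and $\hat X=X$ otherwise. Let $\mathcal Z$ consist of

- the sets $K$ and $V\setminus K$ for $K\in\Pi$, with $b=0$;
- the sets $\hat X$ for which $b_K(X)$ is defined, with $b(\hat X)=b_K(X)-\tau$.

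The first group expresses $\partial d(K)=0$, which implies $\partial d(\hat X)=\partial d(X)$. The resulting system is therefore equivalent to $\Sigma(\tau)$.

Every set in $\mathcal Z$, or its complement, lies within one class. So a crossing pair has the form $\hat X,\hat X'$ for a common class $K$, with $X\cap X'\neq\emptyset$ and $X\cup X'\ne K$. The map $X\mapsto\hat X$ preserves unions and intersections. Hence $\mathcal Z$ and $b$ meet Frank's assumptions.

The subroutine takes at most two minimum cut computations per class, one for each position of the root. In each, the other classes are contracted, forwardness is enforced as before, and $p$ is represented by arcs at the terminals. The conditions $u\in\hat X$ and $u'\notin\hat X$ exclude $X=\emptyset$ and $X=K$. With the Edmonds-Karp algorithm for these cuts, the whole feasibility test only adds, subtracts and compares.

We now apply parametric search [18]. Run the test symbolically for $\tau$ slightly larger than the unknown $\tau^*$. All numbers are affine functions of $\tau$. Each comparison that depends on $\tau$ amounts to asking whether $\tau^*\ge\tau_0$ for an explicit $\tau_0$, and one ordinary test of $\Sigma(\tau_0)$ answers this.

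The symbolic run ends with polynomially many constraints whose sum is $0\le\beta-q\tau$, where $q$ counts those of types (B) and (C). This inequality holds at $\tau^*$ and fails slightly above it. So $q\ge1$ and $\tau^*=\beta/q$, and every constraint in the sum is tight in every solution of $\Sigma(\tau^*)$. A final test at $\tau^*$ provides a solution. ∎

**Theorem 3.** *The nucleolus of a network cut game can be computed by a combinatorial strongly polynomial algorithm.*

*Proof.* Start as described after Lemma 6. While $\Phi\ne\emptyset$, use Lemma 8 to obtain $\tau^*\ge\lambda$, a solution $y'$, and a constraint that is tight in all solutions.

We claim that $\nu$ also solves $\Sigma(\tau^*)$. It lies in $Y$ and satisfies (A). By Lemmas 7 and 1, every coalition that is not fixed on $Y$ has slack at least $\tau^*$ at $\nu$. Consider a constraint of type (B) or (C). If its left-hand side is constant on $Y$, it holds at $\nu$ because it holds at $y'$. Otherwise its left-hand side is at least the slack of a coalition that is not fixed:

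- for (C), the coalition $N\cap\delta^+U$;
- for (B), the coalition $\{i\}$, or $(N\cap\delta^+U)\cup\{i\}$ if $\eta_i$ is attained by a settled cut $U$.

This proves the claim. The chosen constraint is therefore tight at both $\nu$ and $y'$.

If it is the constraint (B) of player $i$, then $\nu_i=y'_i$, and we remove $i$ from $\Phi$. If it is the constraint (C) of a cut $U$ that splits $K$, then $\partial(\nu-y')(K\cap U)=0$ by (7), and we replace $K$ by $K\cap U$ and $K\setminus U$. In both cases we set $y=y'$ and $\lambda=\tau^*$. Invariant (I1) is preserved.

Settled cuts stay settled and keep their slack. If a class has been split, then $U$ is now settled, has slack $\tau^*$, and separates the two parts. So (I3) is preserved.

Newly settled cuts, and the cuts in the new constraints (C), were not settled before. By Lemma 7 they have slack at least $\tau^*$ at $y'$. Hence $y'$ satisfies the new constraints (B) and (C), which gives (I2).

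After at most $|N|+|V|$ rounds we have $\Phi=\emptyset$. Then $Y=\{y\}$, so $y=\nu$.

The number of arithmetic operations is polynomial in $|V|+|E|$. The initial step multiplies a common denominator of the data by at most $k$, and each round multiplies it by at most the polynomially bounded integer $q$ of Lemma 8. Since $y$ stays in $X_0$, all numbers have polynomial length. ∎

**Corollary 1.** *There is a combinatorial strongly polynomial algorithm for the nucleolus of C-$\mathrm{EPCG}^D$ and C-$\mathrm{VPCG}^D$ on directed and undirected graphs. The same holds for the cost-based edge cut game on an undirected graph whose edges are partitioned into connected sets, one for each player. In this game a coalition pays for the cheapest $s$-$t$ cut among the edges that it owns.*

*Proof.* The directed edge game is a network cut game. For the vertex games, split the vertices as in Theorem 2 and give the original arcs infinite cost.

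Now let player $i$ own a connected set of undirected edges with vertex set $V_i$. This includes the case of a single edge. Replace each edge by two opposite arcs of the same cost, which are not players. For each $i$, add new vertices $p_i,q_i$ and a player arc $(p_i,q_i)$ of cost zero. For all $u\in V_i$, add arcs $(u,p_i)$ and $(q_i,u)$ of infinite cost.

Any cut that splits $V_i$ is left by $(p_i,q_i)$. If a cut of the original graph does not split $V_i$, we can place $p_i$ and $q_i$ on the same side as $V_i$. By connectedness, a cut splits $V_i$ exactly when an edge of player $i$ crosses it. The two games therefore have the same winning coalitions and the same function $\kappa$. ∎

## 6 Conclusion

For lattice games and switching games, a minimum weight algorithm with access to the underlying order is enough to compute the nucleolus of every cost-based generalization. In particular, the nucleolus of all four cost-based games of [1] is computable in polynomial time. By Theorem 3 and [3], each of them also has a combinatorial algorithm.

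We have not tried to optimize running times, and it would be useful to avoid the parametric search in Lemma 8. We also do not know whether Theorem 1 holds without access to meets, joins or orders, or whether it extends to all simple games whose minimal winning coalitions form an ideal clutter.
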